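\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{\operatorname{BV}}
\newcommand{\Ls}{\overline{\operatorname{Lip}}{}^{\mathsf{s}}}
\newcommand{\Lw}{\overline{\operatorname{Lip}}{}^{\mathsf{w}}}
\newcommand{\sa}[1]{\Vert #1\Vert_{\mathrm{S}}}
\newcommand{\wa}[1]{\Vert #1\Vert_{\mathrm{W}}}
\newcommand{\La}{\Lambda}

\title{A short proof that bounded variation separates\\ weak and strong average Lipschitz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elperin and Kontorovich (2025) showed that the functions of bounded variation on $[0,1]$ lie strictly between the strong and weak average-Lipschitz classes. We give a simpler, self-contained proof, with the same sharp constants. The one difficult step, a weak-type inequality, is reduced to taking one supremum and checking one chain of inequalities. The argument uses no covering lemma, rising sun lemma or maximal function, and discontinuities need no separate treatment.
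\end{abstract}

\section{Introduction}

The \emph{local slope} of a function $f:[0,1]\to\R$ at a point $x$ is
\[
\La_f(x)=\sup_{y\in[0,1]\setminus\{x\}}\frac{|f(x)-f(y)|}{|x-y|}\in[0,\infty],
\]
and its supremum over $x$ is the Lipschitz constant of $f$. A single steep spot makes that constant large. To obtain less pessimistic learning bounds, Ashlagi, Gottlieb and Kontorovich \cite{AGK} proposed averaging the local slope. Under the Lebesgue measure $m$ on $[0,1]$, their \emph{strong} and \emph{weak} averages are
\[
\sa{f}=\int_0^1\La_f(x)\,\mathrm{d}x,
\qquad
\wa{f}=\sup_{t>0}\;t\,m(\{x:\La_f(x)\ge t\}).
\]
An older measure of regularity is the \emph{variation}
\[
V_a^b(f)=\sup_{a\le x_0<\dots<x_n\le b}\;\sum_{i=1}^n|f(x_i)-f(x_{i-1})|,
\qquad V(f)=V_0^1(f).
\]
Let $\Ls$, $\Lw$ and $\BV$ consist of the functions for which $\sa{f}$, $\wa{f}$ and $V(f)$, respectively, is finite. Our subject is the main theorem of Elperin and Kontorovich:

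\begin{theorem}[\cite{EK}]\label{thm:main}
$\Ls\subsetneq\BV\subsetneq\Lw$.
\end{theorem}

We also reprove its quantitative form:

\begin{theorem}[\cite{EK}]\label{thm:quant}
Every $f:[0,1]\to\R$ satisfies $\frac12\wa{f}\le V(f)\le\sa{f}$, and neither constant can be improved.
\end{theorem}

The difficulty lies in the bound $\wa{f}\le2V(f)$, a form of the weak-type inequality for the uncentered Hardy--Littlewood maximal function. There are two standard routes to such a bound. The first covers a compact part of a level set by finitely many intervals, thins the cover until it splits into two disjoint families, and sums over these families; see the introduction of \cite{Melas}. This is the route of \cite{EK}, where it is preceded by a reduction to right-continuous monotone functions and the construction of a Lebesgue--Stieltjes measure. The second route treats left and right slopes separately, applies Riesz's rising sun lemma \cite{Riesz} to the component intervals of each level set, and adds the results, as in \cite{GM}. For functions with jumps, it requires a discontinuous version of that lemma.

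The proof of this bound given here neither selects a family of intervals nor sums over one, and it handles left and right slopes together. It looks at a single interval, around the last point at which a certain inequality holds. Arguments of this kind are classical, under the names of real induction and the creeping lemma \cite{Clark,MR}; Clark's proof of the mean value inequality is a close relative. Our contribution is the induction hypothesis \eqref{eq:good}, which allows the interval to reach backwards and yields the sharp factor $2$. We have not found it in the literature.

The remaining ingredients come from \cite{EK}: the standard use of the variation function and of compact subsets, the argument for $V(f)\le\sa{f}$, and the examples. The step function already appears in \cite{AGK}. For the second separation we use a variant of $x\sin\frac1x$, which \cite{EK} mention without proof. Their separate result on the fat-shattering dimension is not revisited here.

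\paragraph{Notation.}
For $t>0$, put $E_t=\{x\in[0,1]:\La_f(x)>t\}$. Intervals written $(a,b)$ have finite endpoints.

\section{Proofs}

The following comparison of two monotone functions does all the work. Neither function is assumed to be continuous.

\begin{lemma}\label{lem:compare}
Let $u,v:\R\to\R$ be nondecreasing and vanish on $(-\infty,0]$. Suppose that every $s\in\R$ lies in an open interval $(a,b)$ with
\begin{equation}\label{eq:local}
u(b)-u(a)\le v(b)-v(a).
\end{equation}
Then $\sup u\le2\sup v$.
\end{lemma}

\begin{proof}
Call $x$ \emph{good} if
\begin{equation}\label{eq:good}
u(y)\le v(y)+v(x)\qquad\text{for all }y<x.
\end{equation}
The point $0$ is good, and it suffices to show that there are arbitrarily large good points. Suppose instead that they have a finite supremum $s$. Then $s$ is good, because each $y<s$ is smaller than some good $x\le s$, and $v(x)\le v(s)$.

Take $a<s<b$ satisfying \eqref{eq:local}. For $s\le y<b$,
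\[
u(y)\;\le\;u(b)\;\le\;u(a)-v(a)+v(b)\;\le\;v(s)+v(b)\;\le\;v(y)+v(b),
\]
where the third inequality holds because $s$ is good and $a<s$. For $y<s$, we already have $u(y)\le v(y)+v(s)\le v(y)+v(b)$. Thus $b$ is good, although $b>s$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}

For $0\le a<b\le1$ and $x\in[a,b]$, the triangle inequality gives
\begin{equation}\label{eq:chord}
|f(b)-f(a)|\le|f(b)-f(x)|+|f(x)-f(a)|\le(b-a)\La_f(x).
\end{equation}
In particular, $E_t$ is the union of the intervals $[a,b]$ with $|f(b)-f(a)|>t(b-a)$. Its components have positive length, so there are countably many of them. Hence $\La_f$ is measurable, and both averages are defined for every $f$.

Averaging \eqref{eq:chord} over $x\in[a,b]$ gives $|f(b)-f(a)|\le\int_a^b\La_f(x)\,\mathrm{d}x$. Summing along a partition proves $V(f)\le\sa{f}$.

To prove $\wa{f}\le2V(f)$, let $V(f)$ be finite, and fix $t>0$ and a compact set $K\subseteq E_t$. For $x\in[0,1]$, put
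\[
u(x)=t\,m(K\cap[0,x]),\qquad v(x)=V_0^x(f),
\]
and extend both functions to be constant on $(-\infty,0]$ and on $[1,\infty)$. They are nondecreasing and vanish on $(-\infty,0]$. Appending $x$ and $y$ to a partition of $[0,x]$ shows that $|f(y)-f(x)|\le v(y)-v(x)$ for $0\le x<y\le1$.

We check \eqref{eq:local} at each $s\in\R$. If $s\notin K$, take an interval $(a,b)\ni s$ that misses $K$; then $u(b)-u(a)=0$. If $s\in K$, there is an $s'\in[0,1]$ with $t|s-s'|<|f(s)-f(s')|$. An open interval $(a,b)$ that contains $s$ and $s'$ and has length close enough to $|s-s'|$ then satisfies
\[
u(b)-u(a)\le t(b-a)\le|f(s)-f(s')|\le v(b)-v(a).
\]
Lemma~\ref{lem:compare} now gives $t\,m(K)\le2V(f)$, and taking the supremum over $K$ gives $t\,m(E_t)\le2V(f)$. Consequently, for $0<r<t$,
\[
r\,m(\{\La_f\ge t\})\le r\,m(E_r)\le2V(f).
\]
Letting $r\uparrow t$ proves $\wa{f}\le2V(f)$.

For sharpness, note that $f(x)=x$ has $V(f)=\sa{f}=1$. The step function $f=\mathbf{1}_{(1/2,1]}$ has $V(f)=1$ and $\La_f(x)=1/|x-\frac12|$ for $x\ne\frac12$, so $m(\{\La_f\ge t\})=\min(1,2/t)$ and $\wa{f}=2$. \qed

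\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:quant} gives $\Ls\subseteq\BV\subseteq\Lw$. The step function lies in $\BV\setminus\Ls$, since $1/|x-\frac12|$ is not integrable. The next lemma supplies a member of $\Lw\setminus\BV$ and so completes the proof.

\begin{lemma}\label{lem:example}
Define $f:[0,1]\to[0,1]$ by $f(0)=0$ and $f(x)=x|\sin\frac1x|$ for $x>0$. Then $V(f)=\infty$ and $\wa{f}\le2$.
\end{lemma}

\begin{proof}
For each integer $k\ge1$, the function takes the value $\frac{1}{(k+1/2)\pi}$ between its zeros $\frac{1}{(k+1)\pi}$ and $\frac{1}{k\pi}$. These values have infinite sum, so $V(f)=\infty$.

Since $|\sin|$ is $1$-Lipschitz and bounded by $1$, all $x,y\in(0,1]$ satisfy
\[
|f(x)-f(y)|\le|x-y|+y\left|\frac1x-\frac1y\right|=\left(1+\frac1x\right)|x-y|.
\]
Also $|f(x)-f(0)|\le x$. Therefore $\La_f(x)\le1+1/x\le2/x$ for $x\in(0,1]$. It follows that $\{\La_f\ge t\}\subseteq[0,2/t]$ for every $t>0$, and hence $\wa{f}\le2$.
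\end{proof}

\end{document}
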